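# AW-Distance and Sharp Recovery of Convex and Non Convex Integrands

Claude

*Autonomous unpublished manuscript*

Two nonnegative normal integrands on an atomless probability space define two integral functionals on $L^p$, $1<p<\infty$. Suppose the functionals are proper and lie at AW-distance $\delta$ on a sufficiently large ball. We prove that, after subtracting a mean zero function of the base variable, the mean AW-distance between the integrands is $O(\delta^{p/(p+1)})$. For convex integrands it is $O(\delta\log^{1/p}(1/\delta))$. Both orders are optimal.

These bounds come from a local distance, in which one recovery function must work on all measurable subsets at once. For functionals which vanish at some point of a given ball, we determine the worst local distance asymptotically, with the exact constant in both cases. In the same class the bound is linear for convex integrands which do not depend on the base variable.

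*Keywords:* AW-convergence, integral functionals, normal integrands, Kenmochi conditions

*2020 Mathematics Subject Classification:* 49J45, 49K40, 28B20

## 1. Introduction

This paper asks how far apart two integrands can be when their integral functionals are close in the sense of Attouch and Wets.

The question comes from the dominated convergence theorem of Villa [13, Theorem 4.3]: under a growth condition, AW-convergence of non convex integrands $f_n(t,\cdot)$ to $f(t,\cdot)$ implies AW-convergence of the functionals $F_n$ to $F$ on $L^p$. The proof gives more than the statement. For each $u$ in a bounded part of a sublevel set of $F$, it produces $v$ near $u$ for which

$$\int_T\,[f_n(t,v(t))-f(t,u(t))]^+\,d\mu$$

is small. The AW-distance requires this only without the positive part, so it allows a gain on one part of $T$ to pay for a loss on another. We call the distance which forbids such compensation the *local distance*. It is the one which controls the integrands.

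We measure exactly what compensation can hide. Let $\mu$ be an atomless probability measure and $1<p<\infty$. Consider nonnegative integrands whose functionals vanish somewhere in the ball of radius $\rho$. Among pairs at AW-distance at most $\delta$ on the ball of radius $2\rho$, the supremum of the local distance on the ball of radius $\rho$ is asymptotic, as $\delta\to0$, to

$$\Big(\frac\rho2\Big)^{1/(p+1)}\delta^{p/(p+1)}.$$

For convex integrands it is asymptotic to

$$\Big(1-\frac1p\Big)^{1-1/p}\,\delta\,\Big(\log\frac1\delta\Big)^{1/p}.$$

For convex integrands independent of $t$ it is at most $3\delta$. The logarithm counts the scales of slopes which can coexist on different parts of $T$.

Convergence of convex integral functionals was studied by Joly and De Thelin [8] for Mosco convergence. Later results of Salvadori and Couvreux are described in [6], where Giner estimates lower epi-limits without convexity; see also the recent paper [4]. AW-convergence appears in Noll's work on second order differentiability of integral functionals [10]. The calculus of the distance itself is developed by Attouch and Wets [1] and by Royset [12]. The closest result to ours is [13, Theorem 4.3], which is qualitative and goes from the integrands to the functionals. We know of no earlier rate in the opposite direction, even in the convex case.

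Several tools are borrowed. The positive part comes from [13], and the use of infimal regularizations to study the AW-distance comes from [1]. Lagrange multipliers are obtained from Lyapunov's theorem in the manner of [2]; compare also [5]. The passage from an integral bound to a pointwise growth condition adapts the classical argument for superposition operators [9].

Section 3 contains the upper estimates, including a version which needs no minimizer. Section 4 shows that they are optimal. In Section 5 we deduce a converse of the dominated convergence theorem with optimal rates, and an estimate for risk-averse functionals.

## 2. Definitions and preliminaries

Throughout, $(T,\mathcal A,\mu)$ is a complete atomless probability space and $(E,|\cdot|)$ is a nonzero separable Banach space. We fix $p\in(1,\infty)$ and put

$$p':=\frac p{p-1},\qquad \gamma:=\Big(1-\frac1p\Big)^{p-1}\in(0,1).$$

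The norm of $L^p=L^p(T;E)$ is $\|\cdot\|$. Integrals are taken with respect to $\mu$, and over $T$, unless something else is indicated.

If $X$ is a normed space, $X\times\mathbb R$ carries the maximum norm. For a set $C$, we write $C_\rho$ for its intersection with the closed ball of radius $\rho$ about the origin. The excess of $C$ over $D$ is $e(C,D):=\sup_{x\in C}d(x,D)$, and it is $0$ for empty $C$.

**Definition 2.1.** For $F,G:X\to(-\infty,+\infty]$ and $\rho>0$, set

$$\operatorname{haus}_\rho(F,G):=\max\{e((\operatorname{epi}F)_\rho,\operatorname{epi}G),\ e((\operatorname{epi}G)_\rho,\operatorname{epi}F)\}.$$

We write $F=\tau_{aw}\text{-}\lim F_n$ if $\operatorname{haus}_\rho(F,F_n)\to0$ for every $\rho>0$.

Let $B_\rho(F):=\{u:\|u\|\le\rho,\ F(u)\le\rho\}$. For $F,G\ge0$ the definition gives the following form of the Kenmochi conditions (see [1] and [12, Proposition 4.1]):

$$e((\operatorname{epi}F)_\rho,\operatorname{epi}G)=\sup_{u\in B_\rho(F)}\ \inf_v\ \max\{\|u-v\|,\ G(v)-F(u)\}.\tag{1}$$

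A *normal integrand* is an $\mathcal A\otimes\mathcal B(E)$-measurable function $f:T\times E\to(-\infty,+\infty]$ which is lower semicontinuous in the second variable. It is *convex* if each $f(t,\cdot)$ is convex. We abbreviate $t\mapsto f(t,u(t))$ to $f(u)$. The associated functional on $L^p$ is denoted by the corresponding capital letter: $F(u):=\int f(u)$, with value $+\infty$ when $f(u)^+$ is not summable.

We need two standard facts. For the first see [3, Chapter III]; for the second see [11, Theorem 3A] and [7, Theorem 2.2].

**Theorem 2.2.**

1. *If $S\in\mathcal A\otimes\mathcal B(E)$, then the projection of $S$ on $T$ is measurable, and on it there is a measurable function $u$ with $(t,u(t))\in S$.*
2. *If $h$ is a normal integrand, then $t\mapsto\inf_xh(t,x)$ is measurable. If moreover $\int h(u_0)<+\infty$ for some $u_0\in L^p$, then*
$$\inf_{u\in L^p}\int h(u)=\int\inf_{x\in E}h(t,x).$$

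**Definition 2.3.** Let $f,g$ be normal integrands minorized by summable functions of $t$. Put

$$e^{\rm loc}_\rho(f,g):=\sup_{u\in B_\rho(F)}\ \inf_{v\in L^p}\ \max\Big\{\|u-v\|,\ \int[g(v)-f(u)]^+\Big\},$$

with value $0$ if $B_\rho(F)$ is empty. The *local distance* is

$$\operatorname{loc}_\rho(f,g):=\max\{e^{\rm loc}_\rho(f,g),\ e^{\rm loc}_\rho(g,f)\}.$$

Since $\int[g(v)-f(u)]^+=\sup_{A\in\mathcal A}\int_A(g(v)-f(u))$, the same $v$ has to recover $u$ on every measurable set.

Let $L^1_0$ be the space of summable real functions on $T$ with mean zero. For $c\in L^1_0$, the integrands $g$ and $g-c$ have the same functional. Hence (1) gives, for $f,g\ge0$,

$$\operatorname{haus}_\rho(F,G)\le\operatorname{loc}_\rho(f,g-c).\tag{2}$$

For a normal integrand $h$ and $\lambda>0$ we set

$$h_\lambda(t):=\inf_{z\in E}\{h(t,z)+\lambda|z|^p\},$$

and $h_\lambda^+$ denotes the positive part of $h_\lambda$. The next lemma is a version of the classical duality over atomless measures.

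**Lemma 2.4.** *Let $h$ be a normal integrand, minorized by a summable function of $t$, with $\int h(z_0)<+\infty$ for some $z_0\in L^p$. Let $a,b\in\mathbb R$ satisfy $\int h_\lambda\le b+\lambda a$ for all $\lambda>0$. Then for every $\epsilon>0$ there is $z\in L^p$ with*

$$\|z\|^p\le a+\epsilon,\qquad \int h(z)\le b+\epsilon.$$

*Proof.* Let $C\subset\mathbb R^2$ consist of the pairs $(a',b')$ such that $\|z\|^p\le a'$ and $\int h(z)\le b'$ for some $z\in L^p$. This set is nonempty and bounded below in both coordinates.

It is also convex. Take $z_1,z_2$ with $h(z_i)$ summable and $\theta\in[0,1]$. By Lyapunov's theorem, some set $A$ carries the fraction $\theta$ of each of the four integrals $\int|z_i|^p$, $\int h(z_i)$. The function equal to $z_1$ on $A$ and to $z_2$ elsewhere realizes the convex combination.

If $(a,b)\notin\operatorname{cl}C$, strict separation gives $\lambda,\nu\ge0$ with $\inf_C(\lambda a'+\nu b')>\lambda a+\nu b$. Because $C$ is bounded below, this inequality survives a small increase of $\lambda$ and $\nu$. So we may take $\lambda>0$ and $\nu=1$. Theorem 2.2 then gives $\int h_\lambda>b+\lambda a$, a contradiction. □

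## 3. Estimates of the local distance

We first recall the result which we are going to reverse. It holds on any complete finite measure space.

**Theorem 3.1 (Villa).** *Let $f,f_n:T\times\mathbb R^m\to[0,+\infty)$ be normal integrands, all majorized by $\varphi(t)|x|+\psi(t)$ with nonnegative $\varphi\in L^{p'}$ and $\psi\in L^1$. If $f(t,\cdot)=\tau_{aw}\text{-}\lim f_n(t,\cdot)$ for almost every $t$, then $F=\tau_{aw}\text{-}\lim F_n$.*

The proof in [13] shows in fact that $\operatorname{loc}_\rho(f,f_n)\to0$. To estimate $\operatorname{loc}$ by $\operatorname{haus}$, we shall fix $u$ and study $h(t,z)=g(t,u(t)+z)-f(t,u(t))$. This integrand will have the following properties.

**Assumption 3.2.** The function $h$ is a normal integrand, and $R>0$, $0<\delta\le\beta$ are numbers such that:

1. $h(t,z)\ge-m(t)$ for some measurable $m\ge0$ with $\int m\le R$;
2. for every $A\in\mathcal A$ there is $z\in L^p$ with $\int_A|z|^p\le\delta^p$ and $\int_Ah(z)\le\beta$.

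We want one $z$ which serves all sets $A$, so we estimate

$$\ell(h):=\inf_{z\in L^p}\max\Big\{\|z\|,\ \int h(z)^+\Big\}.$$

The choice $A=\{h_\lambda>0\}$ in Assumption 3.2 gives

$$\int h_\lambda^+\le\beta+\lambda\delta^p\qquad\text{for all }\lambda>0.\tag{3}$$

For $\kappa>0$ put

$$\Phi_\kappa(t):=\inf_{z\in E}\{h(t,z)^++\kappa|z|^p\},\qquad M_\kappa:=\int\Phi_\kappa .$$

The choice $A=T$ shows that $h(z)$ is summable for some $z\in L^p$. In particular $M_\kappa<+\infty$.

**Lemma 3.3.** *Under Assumption 3.2,*

$$\ell(h)\le\beta+\big(R\delta^p/2\big)^{1/(p+1)}.$$

*Proof.* Fix $\kappa>0$. On $P:=\{0<\Phi_\kappa<+\infty\}$ define $s:=\kappa m/\Phi_\kappa$. We claim that

$$h_\lambda(t)\ge\Phi_\kappa(t)\qquad\text{if }t\in P\text{ and }\lambda\ge\kappa+s(t).$$

If $h(t,z)\ge0$, then $h(t,z)+\lambda|z|^p\ge\Phi_\kappa(t)$ because $\lambda\ge\kappa$. If $h(t,z)<0$, then $\kappa|z|^p\ge\Phi_\kappa(t)$, and so

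$$h(t,z)+\lambda|z|^p\ge-m(t)+(\kappa+s(t))\,\Phi_\kappa(t)/\kappa=\Phi_\kappa(t).$$

The claim and (3) give, for every $r\ge0$,

$$\int_{P\cap\{s\le r\}}\Phi_\kappa\le\beta+(\kappa+r)\delta^p.$$

Put $D:=M_\kappa-\beta-\kappa\delta^p$. By Tonelli's theorem,

$$\kappa R\ge\int_Ps\,\Phi_\kappa=\int_0^\infty\Big(\int_{P\cap\{s>r\}}\Phi_\kappa\Big)dr\ge\int_0^\infty(D-r\delta^p)^+dr=\frac{(D^+)^2}{2\delta^p}.$$

With $\eta:=(R\delta^p/2)^{1/(p+1)}$, this yields $D\le2\sqrt{\kappa\eta^{p+1}}\le\eta+\kappa\eta^p$. Thus

$$M_\kappa\le(\beta+\eta)+\kappa(\delta^p+\eta^p)\qquad\text{for all }\kappa>0.$$

Lemma 2.4, applied to the integrand $h^+$, gives

$$\ell(h)\le\max\{\beta+\eta,\ (\delta^p+\eta^p)^{1/p}\}=\beta+\eta.\qquad\square$$

In the convex case we use the function

$$\chi(r):=pr-(p-1)r^{p'},\qquad r\ge0.$$

It is positive exactly on $(0,1/\gamma)$. Direct computation gives, for $k,\sigma,\lambda>0$,

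$$\inf_{s\ge0}\{k(\sigma-s)+\lambda s^p\}=\lambda\sigma^p\,\chi\Big(\frac{k}{p\lambda\sigma^{p-1}}\Big),\tag{4}$$

and

$$\int_0^{1/\gamma}\chi(r)\,\frac{dr}r=\frac1\gamma,\qquad r\le\chi(r)\le pr\quad(0\le r\le1).\tag{5}$$

**Lemma 3.4.** *Under Assumption 3.2, if $h$ is convex, then*

$$\ell(h)\le\delta\big(\gamma\log^+(R/\delta)\big)^{1/p}+(2p+7)\beta.$$

*Proof.* We first show that, for $0<\kappa<\Lambda$, almost everywhere

$$\frac{\Phi_\kappa}\kappa\le\frac{h_\kappa^+}\kappa+\gamma\int_{\gamma\kappa}^\Lambda h_\lambda^+\,\frac{d\lambda}{\lambda^2}+\frac{p\,h_\Lambda^++m}\Lambda.\tag{6}$$

Fix $t$ with $0<\Phi_\kappa(t)<+\infty$ and drop it from the notation. Put $\sigma:=(\Phi_\kappa/\kappa)^{1/p}$. The plane sets

$$\{(s,\alpha):|z|\le s,\ h(z)\le\alpha\text{ for some }z\},\qquad\{(s,\alpha):\alpha^++\kappa(s^+)^p<\Phi_\kappa\}$$

are nonempty, convex and disjoint. The first is stable under increasing either coordinate. Separating them, we find $k,\nu\ge0$, not both zero, such that

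$$\nu h(z)+k|z|\ge ks+\nu(\Phi_\kappa-\kappa s^p)\qquad(z\in\operatorname{dom}h,\ 0\le s\le\sigma).\tag{7}$$

In particular, $s=\sigma$ gives $\nu h(z)\ge k(\sigma-|z|)$. There are three cases.

(a) Suppose $k\le\nu p\kappa\sigma^{p-1}$. Then $\nu>0$, and the right side of (7) is nonincreasing for $s\ge\sigma$. So (7) holds for all $s\ge0$. Taking $s=|z|$ gives $h_\kappa\ge\Phi_\kappa$, and (6) follows.

(b) Suppose $k\ge\nu p\Lambda\sigma^{p-1}$, so that $k>0$. If some $z\in\operatorname{dom}h$ has $|z|<\sigma$, then $\nu>0$ and

$$h(z)\ge p\Lambda\sigma^{p-1}(\sigma-|z|)\ge\Lambda(\sigma^p-|z|^p).$$

Hence $h(z)^++\Lambda|z|^p\ge\Lambda\sigma^p$ for every $z$. Since $h+m\ge h^+$, we get $h_\Lambda+m\ge\Lambda\sigma^p$, and (6) follows.

(c) In the remaining case we may take $\nu=1$ and $k=p\lambda_0\sigma^{p-1}$ with $\kappa<\lambda_0<\Lambda$. By (4), $h_\lambda\ge\lambda\sigma^p\chi(\lambda_0/\lambda)$ for all $\lambda>0$. By (5),

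$$\sigma^p=\gamma\int_{\gamma\lambda_0}^\infty\sigma^p\chi(\lambda_0/\lambda)\,\frac{d\lambda}\lambda .$$

The contribution of $\lambda\le\Lambda$ is at most the middle term on the right of (6). By (5) again, the contribution of $\lambda>\Lambda$ is at most

$$p\sigma^p\lambda_0/\Lambda\le p\sigma^p\chi(\lambda_0/\Lambda)\le p\,h_\Lambda^+/\Lambda .$$

This proves (6).

Now take $\Lambda:=\kappa+R/\delta^p$ and integrate (6) over $T$. Tonelli's theorem applies because $h_\lambda(t)$ is measurable in $t$ and, for almost every $t$, continuous in $\lambda>0$. Using (3) and $\gamma\log(1/\gamma)\le1$, we obtain

$$M_\kappa\le(p+2)\beta+\kappa\delta^p\Big[p+3+\gamma\log\Big(1+\frac R{\kappa\delta^p}\Big)\Big].$$

Choose

$$N:=\max\{1,(\gamma\log^+(R/\delta))^{1/p}\},\qquad q:=N^{p-1},\qquad\kappa:=(N\delta)^{1-p}.$$

Then $\kappa\delta^p=\delta/q$ and

$$\gamma\log(1+qR/\delta)\le\log(2q)+\gamma\log^+(R/\delta)\le q+N^p.$$

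Therefore

$$M_\kappa\le\eta:=N\delta+(2p+6)\beta,\qquad M_\kappa/\kappa\le\eta\,(N\delta)^{p-1}\le\eta^p.$$

By Theorem 2.2, $M_\kappa$ is the infimum of $\int h(z)^++\kappa\|z\|^p$ over $L^p$. Hence $\ell(h)\le\eta$. Finally, $N\delta\le\delta(\gamma\log^+(R/\delta))^{1/p}+\beta$. □

Let $\mathcal N_\rho$ be the class of nonnegative normal integrands $f$ such that $F(u_0)=0$ for some $u_0$ with $\|u_0\|\le\rho$.

**Remark 3.5.** Suppose a functional $F$ attains a finite minimum at $u_0$, as it does when it is Tikhonov well-posed. By Theorem 2.2, $u_0(t)$ minimizes $f(t,\cdot)$ almost everywhere. So, up to a null set, $f(t,x)-f(t,u_0(t))$ belongs to $\mathcal N_\rho$ for $\rho\ge\|u_0\|$.

The two lemmas lead to our main estimate.

**Theorem 3.6.** *Let $f,g\in\mathcal N_\rho$ and $\delta>0$, and suppose $\operatorname{haus}_{2\rho}(F,G)\le\delta$.*

1. *We have*
$$\operatorname{loc}_\rho(f,g)\le(\rho/2)^{1/(p+1)}\,\delta^{p/(p+1)}+\delta.$$
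2. *If $f$ and $g$ are convex, then*
$$\operatorname{loc}_\rho(f,g)\le\delta\big(\gamma\log^+(\rho/\delta)\big)^{1/p}+(2p+7)\delta.$$
3. *If $f$ and $g$ are convex and independent of $t$, then $\operatorname{loc}_\rho(f,g)\le3\delta$.*

*Proof.* The bounds are continuous in $\delta$, so we may assume $\operatorname{haus}_{2\rho}(F,G)<\delta$. By symmetry it is enough to estimate $e^{\rm loc}_\rho(f,g)$. Let $F(u_0)=0$ with $\|u_0\|\le\rho$.

Suppose $A\in\mathcal A$ and $u\in L^p$ satisfy $\int_A|u|^p\le\rho^p$ and $\int_Af(u)\le\rho$. The function equal to $u$ on $A$ and to $u_0$ elsewhere belongs to $B_{2\rho}(F)$, and $F$ takes the value $\int_Af(u)$ there. By (1) and $g\ge0$, there is $w\in L^p$ with

$$\int_A|w-u|^p\le\delta^p,\qquad\int_Ag(w)\le\int_Af(u)+\delta.\tag{8}$$

For $u\in B_\rho(F)$ this applies to every $A$. Thus $h(t,z):=g(t,u(t)+z)-f(t,u(t))$ satisfies Assumption 3.2 with $m=f(u)$, $R=\rho$ and $\beta=\delta$. Parts 1 and 2 follow from Lemmas 3.3 and 3.4.

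For part 3, take $x\in\operatorname{dom}f$ and put

$$V(x):=\max\{1,\ |x|^p/\rho^p,\ f(x)/\rho\}.$$

Apply (8) to the constant function $x$ and a set $A$ of measure $1/V(x)$. Let $y$ be the mean of $w$ over $A$. Jensen's inequality gives

$$|y-x|^p\le\delta^pV(x),\qquad g(y)-f(x)\le\delta V(x).$$

Given $u\in B_\rho(F)$, Theorem 2.2 provides a measurable choice $v(t)$ of such a $y$ for $x=u(t)$. Since $\int V(u)\le3$, we get $\|v-u\|\le3^{1/p}\delta$ and $\int[g(v)-f(u)]^+\le3\delta$. □

Outside $\mathcal N_\rho$ one must allow for a function in $L^1_0$, which the functional cannot detect. After this correction the same two orders hold.

**Theorem 3.7.** *Let $f,g$ be nonnegative normal integrands with $B_\rho(F)\ne\emptyset$ and $\operatorname{haus}_{4\rho}(F,G)<\delta\le\rho$. Then there is $c\in L^1_0$ with $\int|c|\le10\rho$ and*

$$\operatorname{loc}_\rho(f,g-c)\le(6\rho)^{1/(p+1)}\delta^{p/(p+1)}+13\delta.$$

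*If $f$ and $g$ are convex, the same $c$ satisfies*

$$\operatorname{loc}_\rho(f,g-c)\le\delta\big(\gamma\log(12\rho/\delta)\big)^{1/p}+13(2p+7)\delta.$$

*Proof.* Let $J:=\inf(F+\|\cdot\|)$, so that $J\le2\rho$. Choose $u_0$ with

$$F(u_0)+\|u_0\|\le\min\{2\rho,\ J+\delta\}.$$

By (1) there is $v_0$ with $\|v_0-u_0\|\le\delta$ and $G(v_0)\le F(u_0)+\delta$. In particular $v_0\in B_{3\rho}(G)$.

We have $G(w)+\|w\|\ge J-2\delta$ for all $w$. This is clear if the left side exceeds $2\rho$, and otherwise it follows from (1). So if $\|w-u_0\|\le2\delta$, both $F(w)$ and $G(w)$ are at least $F(u_0)-5\delta$. Hence

$$\min\{F(w),G(w)\}\ge\max\{F(u_0),G(v_0)\}-6\delta\qquad\text{if }\|w-u_0\|\le2\delta.\tag{9}$$

Put $c_0:=g(v_0)-f(u_0)$ and $c:=c_0-\int c_0$. Then $\int|c|\le2\int|c_0|\le10\rho$, and (9) gives $|\int c_0|\le6\delta$.

Take $u\in B_\rho(F)$ and $A\in\mathcal A$. Let $u_A$ equal $u$ on $A$ and $u_0$ elsewhere. Since $u_A\in B_{4\rho}(F)$, there is $w$ with $\|w-u_A\|\le\delta$ and $G(w)\le F(u_A)+\delta$. Let $w'$ equal $v_0$ on $A$ and $w$ elsewhere. Then $\|w'-u_0\|\le2\delta$, so (9) gives

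$$\int_A(g(w)-g(v_0))=G(w)-G(w')\le F(u_A)-F(u_0)+7\delta=\int_A(f(u)-f(u_0))+7\delta.$$

Consequently

$$\int_A|w-u|^p\le\delta^p,\qquad\int_A(g(w)-c-f(u))\le13\delta.$$

Thus $h(t,z):=g(t,u(t)+z)-c(t)-f(t,u(t))$ satisfies Assumption 3.2 with $m=f(u)+|c|$, $R=12\rho$ and $\beta=13\delta$.

For the opposite direction, take $v\in B_\rho(G)$. Let $v_A$ equal $v$ on $A$ and $v_0$ elsewhere, so that $v_A\in B_{4\rho}(G)$. Choose $w$ with $\|w-v_A\|\le\delta$ and $F(w)\le G(v_A)+\delta$. The function $w'$ equal to $u_0$ on $A$ and to $w$ elsewhere again satisfies $\|w'-u_0\|\le2\delta$. The same computation gives $\int_A(f(w)+c-g(v))\le13\delta$. So $f(t,v(t)+z)+c(t)-g(t,v(t))$ satisfies Assumption 3.2 with the same constants.

Lemmas 3.3 and 3.4 complete the proof. □

## 4. Optimality of the estimates

Fix $\rho>0$. Since $\mu$ is atomless, there is a measurable $\xi:T\to(0,1)$ with uniform distribution.

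In the three examples below, $0\le g\le f$ and $f(t,0)=0$. Hence $f,g\in\mathcal N_\rho$ and $\operatorname{epi}F\subset\operatorname{epi}G$, so only one excess has to be estimated.

**Example 4.1.** Let $\eta:=(\rho\delta^p/2)^{1/(p+1)}$, with $\delta$ so small that $\theta:=\eta/\rho<1/2$. Put $b:=2^{1/p}\eta$, so that $b\le\rho$ and $b^p\theta=\delta^p$. Define

$$f(t,x):=\begin{cases}0&\text{if }x=0,\\2\rho\xi(t)&\text{if }x\ne0,\end{cases}\qquad g(t,x):=\begin{cases}(2\rho\xi(t)-2\eta)^+&\text{if }|x|=b,\\f(t,x)&\text{otherwise.}\end{cases}$$

We show that $\operatorname{haus}_r(F,G)\le\delta$ for every $r$. Given $u\in L^p$, let $S:=\{|u|=b\}$. If $\mu(S)\le\theta$, replacing $u$ by $0$ on $S$ gives $v$ with $\|v-u\|\le\delta$ and $F(v)\le G(u)$.

Otherwise choose $s\in[0,1]$ so that $S':=S\cap\{\xi>s\}$ has measure $\theta$. Then $s\ge\mu(S)-\theta$. Replacing $u$ by $0$ on $S'$ gives $v$ with $\|v-u\|=\delta$ and

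$$F(v)-G(u)\le2\eta\,\mu(S)-2\rho\theta(\mu(S)-\theta)=2\eta\theta\le\eta(2\theta)^{1/p}=\delta.$$

For the local distance, let $u$ be a constant of norm $b$, so that $u\in B_\rho(G)$. If $\|v-u\|\le\eta$, then $\mu\{v=0\}\le1/2$. On $\{v\ne0,\ \xi>\theta\}$ we have $f(v)-g(u)=2\eta$. Therefore

$$\operatorname{loc}_\rho(f,g)\ge\eta\,(1-2\eta/\rho).\tag{10}$$

The same order occurs for integrands independent of $t$.

**Example 4.2.** Let $0<\delta<\rho$ and $b:=(\rho\delta^p)^{1/(p+1)}$. Put $f(0):=0$ and $f(x):=\rho$ for $x\ne0$. Let $g(x):=\rho-b$ if $|x|=b$, and $g(x):=f(x)$ otherwise.

Given $u$, replace it by $0$ on a fraction $b/\rho$ of the set $\{|u|=b\}$. The resulting $v$ has $F(v)=G(u)$ and $\|v-u\|^p\le b^{p+1}/\rho=\delta^p$. So $\operatorname{haus}_r(F,G)\le\delta$ for every $r$.

If $u$ is a constant of norm $b$, then every $v$ satisfies either $\mu\{v=0\}\ge1/2$ or $\int[f(v)-g(u)]^+\ge b/2$. Hence $\operatorname{loc}_\rho(f,g)\ge b/2$.

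**Example 4.3.** For small $\sigma>0$ put

$$L:=\log\frac\rho{p'\sigma}>1,\qquad k(t):=e^{L\xi(t)},\qquad\delta:=\frac\sigma{(\gamma L)^{1/p}}.$$

Consider the convex integrands

$$f(t,x):=k(t)|x|,\qquad g(t,x):=k(t)\max\{|x|/p,\ |x|-\sigma\}.$$

We show that $\operatorname{haus}_r(F,G)\le\delta$ for every $r$. Fix $u\in L^p$ and set

$$h(t,z):=f(t,u(t)+z)-g(t,u(t)),\qquad d(t):=\min\{|u(t)|/p',\ \sigma\}.$$

Then $g(u)=k(|u|-d)$. Moving $u(t)$ a distance $s\le p'd(t)\le|u(t)|$ towards the origin, we find

$$h_\lambda\le\min_{0\le s\le p'd}\{k(d-s)+\lambda s^p\}.$$

If $k>p\lambda(p'd)^{p-1}$, the value at $s=p'd$ is nonpositive. Otherwise the minimum equals the infimum over all $s\ge0$, which does not decrease when $d$ is replaced by $\sigma$. In both cases (4) gives

$$h_\lambda\le\lambda\sigma^p\,\chi^+\Big(\frac k{p\lambda\sigma^{p-1}}\Big).$$

Since $\log k$ is uniformly distributed on $(0,L)$, formula (5) yields

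$$\int h_\lambda\le\frac{\lambda\sigma^p}{\gamma L}=\lambda\delta^p.$$

Lemma 2.4, with $a=\delta^p$ and $b=0$, proves the assertion.

Now fix $x_0$ with $|x_0|=p'\sigma$. Then $|x_0|\le\rho$ and $g(t,x_0)=k(t)(|x_0|-\sigma)\le\rho-\sigma$. For every $y\in E$,

$$\sigma\le|y-x_0|+\frac{[f(t,y)-g(t,x_0)]^+}{k(t)}.\tag{11}$$

Put $y=v(t)$ and integrate over $\{k\ge L\}$, a set of measure $1-(\log L)/L$. Since the constant $x_0$ belongs to $B_\rho(G)$, we obtain

$$\operatorname{loc}_\rho(f,g)\ge\sigma\,\frac{L-\log L}{L+1}.\tag{12}$$

Define

$$\omega(\delta):=\sup\{\operatorname{loc}_\rho(f,g):f,g\in\mathcal N_\rho,\ \operatorname{haus}_{2\rho}(F,G)\le\delta\},$$

and let $\omega_{\rm co}(\delta)$ be the same supremum over convex integrands.

**Theorem 4.4.** *As $\delta\to0$,*

$$\omega(\delta)\sim\Big(\frac\rho2\Big)^{1/(p+1)}\delta^{p/(p+1)},\qquad\omega_{\rm co}(\delta)\sim\Big(1-\frac1p\Big)^{1-1/p}\delta\Big(\log\frac1\delta\Big)^{1/p}.$$

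*Proof.* The upper bounds are in Theorem 3.6, and (10) is the lower bound for $\omega$. In Example 4.3 every small $\delta$ arises from some $\sigma$, and $L\sim\log(1/\delta)$. Since $\sigma=\delta(\gamma L)^{1/p}$, inequality (12) is the lower bound for $\omega_{\rm co}$. □

## 5. A converse of the dominated convergence theorem

It remains to turn the local distance into information about $f(t,\cdot)$ and $g(t,\cdot)$. We use a pointwise form of the Kenmochi conditions with a summable error.

**Definition 5.1.** Let $f,g$ be nonnegative normal integrands, $c\in L^1_0$ and $\rho,\eta>0$. The triple $(f,g,c)$ satisfies $K_\rho(\eta)$ if there is a measurable $a\ge1$ with $\int a\le5$ and the following property. For almost every $t$ and every $x\in\operatorname{dom}f(t,\cdot)$, some $y\in E$ satisfies

$$\frac{|x-y|^p}{\eta^p}+\frac{[g(t,y)-c(t)-f(t,x)]^+}\eta\le a(t)+\frac{|x|^p}{\rho^p}+\frac{f(t,x)}\rho,\tag{13}$$

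and the same holds with $(f,g,c)$ replaced by $(g,f,-c)$.

**Lemma 5.2.** *Let $f,g,c$ be as above, with $B_\rho(F)$ and $B_\rho(G)$ nonempty.*

1. *If $\operatorname{loc}_{4\rho}(f,g-c)<\eta$, then $K_\rho(\eta)$ holds.*
2. *If $K_\rho(\eta)$ holds, then for every $r>0$*
$$\operatorname{loc}_r(f,g-c)\le\eta\Big(5+\frac{r^p}{\rho^p}+\frac r\rho\Big),$$
$$\int\operatorname{haus}_r\big(f(t,\cdot),g(t,\cdot)-c(t)\big)\le\eta\Big(5+\frac{r^p}{\rho^p}+\frac{r+\int|c|}\rho\Big).$$

*Proof.* After discarding a null set, all $f(t,\cdot)$ and $g(t,\cdot)$ are proper.

1. Put $W(t,x):=|x|^p/\rho^p+f(t,x)/\rho$. Where $W$ is finite, let $\Psi(t,x)$ be the infimum over $y$ of the left side of (13). If $f(t,x)$ is replaced by a real parameter $\alpha$, this infimum is measurable in $t$ and continuous in $(x,\alpha)$. Hence $\Psi$ is jointly measurable.

Let $A\in\mathcal A$, and let $u$ be measurable with $I:=\int_AW(u)<+\infty$. Split $A$ into $\lfloor I/2\rfloor+1$ sets $A_i$ with $\int_{A_i}W(u)\le2$. Fix $u_0\in B_\rho(F)$, and let $u_i$ equal $u$ on $A_i$ and $u_0$ elsewhere. Then $\int W(u_i)\le4$, so $u_i\in B_{4\rho}(F)$. The hypothesis gives

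$$\int_{A_i}\Psi(u)\le\int\Psi(u_i)\le2.$$

Summing over $i$, we obtain

$$\int_A(\Psi(u)-W(u))\le2.\tag{14}$$

Define

$$b_n(t):=\min\big\{n,\ \sup\{(\Psi-W)^+(t,x):W(t,x)\le n\}\big\},$$

with $\sup\emptyset=0$, and let $0<\epsilon<1$. By Theorem 2.2, $b_n$ is measurable, and on $\{b_n>0\}$ there is a measurable $u$ with $W(u)\le n$ and $\Psi(u)-W(u)\ge(1-\epsilon)b_n$. So (14) gives $\int b_n\le2$. The increasing limit $a_1$ of the $b_n$ satisfies $\int a_1\le2$ and $\Psi\le a_1+W$.

The symmetric argument gives a function $a_2$. Then $a:=1+a_1+a_2$ has the required properties; the added $1$ ensures that $y$ exists even if the infimum is not attained.

2. Given $u\in B_r(F)$, choose measurably $y=v(t)$ in (13) for $x=u(t)$, and integrate. Together with the symmetric argument, this gives the first estimate.

For the second, a point $(x,\alpha)\in(\operatorname{epi}f(t,\cdot))_r$ has $f(t,x)\le r$. A point of $(\operatorname{epi}(g(t,\cdot)-c(t)))_r$ has $g(t,x)\le r+|c(t)|$. Since $a\ge1$, condition (13) and its symmetric version give

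$$\operatorname{haus}_r\big(f(t,\cdot),g(t,\cdot)-c(t)\big)\le\eta\Big(a(t)+\frac{r^p}{\rho^p}+\frac{r+|c(t)|}\rho\Big).$$

The left side is measurable by Theorem 2.2, and we integrate. □

**Theorem 5.3.** *There is a constant $C$, depending only on $p$, with the following property. Let $f,g$ be nonnegative normal integrands with $B_\rho(F)$ and $B_\rho(G)$ nonempty, and suppose $\operatorname{haus}_{16\rho}(F,G)<\delta\le\rho$. Put*

$$\eta:=C\rho^{1/(p+1)}\delta^{p/(p+1)}$$

*or, if $f$ and $g$ are convex,*

$$\eta:=C\delta\big(1+\log(\rho/\delta)\big)^{1/p}.$$

*Then there is $c\in L^1_0$ such that $(f,g,c)$ satisfies $K_\rho(\eta)$ and, for every $r>0$,*

$$\int\operatorname{haus}_r\big(f(t,\cdot),g(t,\cdot)-c(t)\big)\le\eta\Big(45+\frac{r^p}{\rho^p}+\frac r\rho\Big).\tag{15}$$

*In neither case can the order in $\delta$ be improved, already for $r=\rho$ in (15).*

*Proof.* Apply Theorem 3.7 with $4\rho$ in place of $\rho$. For $C$ large enough, it gives $c\in L^1_0$ with $\int|c|\le40\rho$ and $\operatorname{loc}_{4\rho}(f,g-c)<\eta$. Lemma 5.2 yields $K_\rho(\eta)$ and (15).

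For optimality, take Example 4.2 with $s:=b$ and $|x_0|=b$, or Example 4.3 with $s:=\sigma/2$. In both, $|x_0|\le\rho$ and $0\le g(t,x_0)\le\rho-s$. The point $(x_0,g(t,x_0))$ is at distance at least $s$ from $\operatorname{epi}f(t,\cdot)$; in the second example this follows from (11). We claim that, for every $t$ and every real $c$,

$$\operatorname{haus}_\rho\big(f(t,\cdot),g(t,\cdot)-c\big)\ge s/2.$$

If $c\le-s/2$, test with $(0,0)\in\operatorname{epi}f(t,\cdot)$. If $c\ge s/2$, test with $(0,-s/2)\in\operatorname{epi}(g(t,\cdot)-c)$. If $|c|<s/2$, test with $(x_0,g(t,x_0)-c)$.

Finally, $s$ has order $\delta^{p/(p+1)}$ in the first example and $\delta\log^{1/p}(1/\delta)$ in the second. □

**Corollary 5.4.** *Let $f,f_n$ be nonnegative normal integrands with $B_{\rho/2}(F)\ne\emptyset$. The following properties are equivalent:*

(i) $F=\tau_{aw}\text{-}\lim F_n$;

(ii) *there are $c_n\in L^1_0$ and $\eta_n\to0$ such that $(f,f_n,c_n)$ satisfies $K_\rho(\eta_n)$ for all large $n$.*

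*When they hold, the $c_n$ can be chosen so that, for every $r>0$,*

$$\int\operatorname{haus}_r\big(f(t,\cdot),f_n(t,\cdot)-c_n(t)\big)\to0.$$

*Proof.* Assume (i). For large $n$ we have $\delta_n:=\operatorname{haus}_{16\rho}(F,F_n)+1/n\le\rho/2$, and hence $B_\rho(F_n)\ne\emptyset$ by (1). Theorem 5.3 gives (ii) and the last assertion. Conversely, (ii) implies (i) by Lemma 5.2 and (2). □

Thus, over an atomless measure, the pointwise convergence assumed in Theorem 3.1 is necessary along a subsequence, once the $c_n$ are subtracted. They cannot be omitted: take $T=(0,1)$, $f=1$ and $f_n(t,x)=1+\sin nt$.

We conclude by replacing the integral with a risk functional. Let $\mathcal R:L^1(T)\to\mathbb R$ be nondecreasing and $K$-Lipschitz, with $K\ge1$ and $\mathcal R(\varphi)\ge\int\varphi$ for all $\varphi$. Put $F_{\mathcal R}(u):=\mathcal R(f(u))$ if $F(u)<+\infty$, and $F_{\mathcal R}(u):=+\infty$ otherwise.

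**Proposition 5.5.** *For nonnegative normal integrands $f,g$,*

$$\operatorname{haus}_\rho(F_{\mathcal R},G_{\mathcal R})\le K\operatorname{loc}_\rho(f,g).$$

*Hence, under the hypotheses of Theorem 3.6, its bounds multiplied by $K$ hold for $\operatorname{haus}_\rho(F_{\mathcal R},G_{\mathcal R})$. The exponent $p/(p+1)$ in the non convex bound is optimal for the average value at risk*

$$\mathcal R(\varphi):=\sup\Big\{2\int_A\varphi:\mu(A)=\tfrac12\Big\},$$

*even for integrands independent of $t$.*

*Proof.* We have $B_\rho(F_{\mathcal R})\subset B_\rho(F)$. If $f(u)$ and $[g(v)-f(u)]^+$ are summable, then so is $g(v)$, and

$$\mathcal R(g(v))\le\mathcal R\big(f(u)+[g(v)-f(u)]^+\big)\le\mathcal R(f(u))+K\int[g(v)-f(u)]^+.$$

The estimate follows from (1) and symmetry.

The average value at risk satisfies the hypotheses with $K=2$. In Example 4.2, let $u$ be a constant of norm $b$, so that $G_{\mathcal R}(u)=\rho-b$. If $\mu\{v\ne0\}\ge1/2$, then $F_{\mathcal R}(v)=\rho$. Otherwise $\|v-u\|\ge2^{-1/p}b$. Therefore

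$$\operatorname{haus}_\rho(F_{\mathcal R},G_{\mathcal R})\ge2^{-1/p}\rho^{1/(p+1)}\delta^{p/(p+1)},$$

while $\operatorname{haus}_r(F,G)\le\delta$ for every $r$. □
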